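# MINIMUM RANK OF PERTURBED AND SAMPLE COVARIANCE MATRICES

Claude

*Autonomous unpublished manuscript*

For almost every $n\times n$ covariance matrix, the minimum rank in factor analysis lies between the Ledermann bound and $n-1$, and the value $n-1$ is recognized by Reiersøl's criterion. We prove that it is NP-hard to distinguish minimum rank at most the Ledermann bound from minimum rank at least $n-2$. This holds even when one of the two alternatives is known to persist throughout a ball of radius $n^{-C}$, where $C$ is an absolute constant. Neither of the two ranks can be improved. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the problem therefore remains intractable for sample covariance matrices from worst-case normal populations. We also show that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time choice of weights makes constrained minimum trace factor analysis reach rank $n-3$ whenever the first alternative holds.

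Key words: factor analysis, minimum rank, minimum trace, Ledermann bound, sample covariance matrices, computational complexity.

## Introduction

Let $\Sigma$ be a positive definite covariance matrix of order $n$, written as

$$\Sigma=(\Sigma-D)+D \tag{1}$$

with $D$ diagonal and both terms Gramian (positive semidefinite). Minimum rank factor analysis (MRFA) asks for the least possible rank of $\Sigma-D$, which we denote by $\operatorname{mr}(\Sigma)$. Constrained minimum trace factor analysis (CMTFA) replaces this by the convex problem of maximizing $w^tDw$ for a weight vector $w$.

Della Riccia and Shapiro [1982] characterized the CMTFA solution and compared it with the MRFA solution when the rank is small relative to $n$. Conditions under which trace minimization recovers a low-rank decomposition were later found by Saunderson, Chandrasekaran, Parrilo and Willsky [2012]. The sharp threshold for random factor spaces is now known [e.g., Misiakiewicz & Wen, 2026; de la Cerda, Potechin, Tulsiani & Xu, 2026].

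These results assume an exact low-rank structure, which sampling destroys. Almost every covariance matrix has minimum rank at least the Ledermann bound

$$\varphi(n)=\left\lceil \tfrac12\left(2n+1-\sqrt{8n+1}\right)\right\rceil \tag{2}$$

[Ledermann, 1937; Shapiro, 1982], and the bound need not be attained [Guttman, 1958]. At the other end, Reiersøl [1941] gave a simple test for the value $n-1$. Locating the minimum rank inside this range is the problem of the Frisch scheme [Kalman, 1982]. Ning, Georgiou, Tannenbaum and Boyd [2015] note that no other case has a known closed-form solution.

The closest earlier work is that of Tunçel, Vavasis and Zhou [2022]. They proved that MRFA is NP-hard, also in a version where a solution of the prescribed rank may fit $\Sigma$ approximately. Their theorems leave two questions open. Does the difficulty survive a random perturbation of $\Sigma$? Can one at least find a rank reasonably near the minimum?

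We shall show that the difficulty survives, with the widest gap that the theorems of Ledermann and Reiersøl permit. It is NP-hard to decide whether $\operatorname{mr}\le\varphi(n)$ throughout a given ball of radius $n^{-C}$ or $\operatorname{mr}\ge n-2$ throughout that ball (Theorem 3). This settles the worst-case complexity of the question "is the minimum rank at most $r$?" for sample matrices, for every $r$ (Corollary 1). If stability is not required, the gap can be widened further (Theorem 4). The last theorem applies the result to the choice of weights in CMTFA.

We use the following notation. A superscript $t$ denotes transposition, $\|\cdot\|$ is the spectral norm, and $N(X)$ is the null space of $X$. For a vector $x$, the vector of squared coordinates is $x^2$. The diagonal matrices with diagonals $d$ and $z$ are $D$ and $Z$. Note that $\varphi(n)=n-k$, where $k$ is the largest integer with $k(k+1)/2\le n$.

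## Auxiliary Results

We first state the known facts that will be needed.

**Theorem 1** [Shapiro, 1982; Reiersøl, 1941]. *The covariance matrices with $\operatorname{mr}(\Sigma)<\varphi(n)$ form a set of Lebesgue measure zero. One always has $\operatorname{mr}(\Sigma)\le n-1$. Equality holds if and only if all entries of $\Sigma^{-1}$ can be made positive by changing the signs of some variables.*

Throughout, $\Gamma$ is a graph on the vertices $1,\dots,g$ with adjacency matrix $A$. It is given with a coloring $\chi$ by the colors $1,\dots,c$, where $2\le c\le g$, such that adjacent vertices have different colors. A $c$-clique is a set of $c$ pairwise adjacent vertices. Deciding whether $\Gamma$ has a $c$-clique is NP-complete, since the graphs in the reduction of Karp [1972] are colored by the clauses.

**Theorem 2** [Motzkin & Straus, 1965]. *If $\Gamma$ has no $c$-clique, then for all $x\ge0$*

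$$x^tAx\le\Big(1-\frac1{c-1}\Big)\Big(\sum_v x_v\Big)^2 .$$

Like Tunçel, Vavasis and Zhou, we use Schur complements to let the unknown diagonal act on off-diagonal entries.

**Lemma 1.** *Let $M$ and $B$ be positive definite of orders $n$ and $k$, and let $U$ be $n\times k$. Then $M-UB^{-1}U^t$ is Gramian if and only if $B-U^tM^{-1}U$ is Gramian, and their null spaces have equal dimensions.*

*Proof.* They are the two Schur complements of $\begin{bmatrix}M&U\\U^t&B\end{bmatrix}$. □

## Loewner Matrices

Let $k\ge3$ and $m=k-2$, and let $e_1,\dots,e_k$ be the unit vectors of $R^k$. Put

$$f_a=\sum_{b\ne a}\frac{e_b}{a-b},\qquad u_a(\tau)=e_a+\sum_{b\ne a}\frac{\tau\, e_b}{a+\tau-b}\quad(|\tau|\le\tfrac12).$$

Every coordinate of $u_a(\tau)-e_a-\tau f_a$ is at most $2\tau^2$ in absolute value. Define

$$P_a=e_ae_a^t,\quad Q_a=e_af_a^t+f_ae_a^t,\quad R_a=f_af_a^t,\quad E_{ab}=e_ae_b^t+e_be_a^t .$$

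Let $\mathcal L$ be the space of symmetric $k\times k$ matrices $X$ such that $(a-b)X_{ab}=s_a-s_b$ for some $s\in R^k$ and all $a,b$. These are the matrices of Löwner [1934], with arbitrary diagonal. The matrix $Q_a$ corresponds to $s=e_a$, so $P_1,\dots,P_k,Q_1,\dots,Q_{k-1}$ is a basis of $\mathcal L$. Moreover

$$u_a(\tau)u_a(\tau)^t\in\mathcal L, \tag{3}$$

as one sees for $\tau\neq0$ by taking $s_b=\tau^2/(a+\tau-b)$.

**Lemma 2.** *Every symmetric $k\times k$ matrix has a unique expansion*

$$X=\sum_{a\le k}\pi_aP_a+\sum_{a<k}\kappa_aQ_a+\sum_{a\le m}\rho_aR_a+\sum_{a<b\le m}\sigma_{ab}E_{ab}. \tag{4}$$

*The coefficients are bounded by a fixed polynomial in $k$ times $\|X\|$.*

*Proof.* Let $V=\{x\in R^k:\sum x_a=\sum ax_a=0\}$. The entries $x_1,\dots,x_m$ are free coordinates on $V$, because

$$x_{k-1}=-\sum_{a\le m}(k-a)x_a,\qquad x_k=\sum_{a\le m}(k-1-a)x_a. \tag{5}$$

Associate with $X$ the quadratic form

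$$\Delta_X(x)=\sum_{a,b}(a-b)^2X_{ab}x_ax_b,\qquad x\in V.$$

For $X\in\mathcal L$ it equals $\sum(a-b)(s_a-s_b)x_ax_b$, which vanishes on $V$. For $X=R_a$ it equals

$$2\Big(\sum_{b\ne a}\frac{x_b}{a-b}\Big)\Big(\sum_b(a-b)x_b\Big)-2\Big(\sum_{b\ne a}x_b\Big)^2=-2x_a^2 .$$

Hence a matrix of the form (4) satisfies

$$\Delta_X(x)=-2\sum_{a\le m}\rho_ax_a^2+2\sum_{a<b\le m}(a-b)^2\sigma_{ab}x_ax_b. \tag{6}$$

It follows that the matrices in (4) are linearly independent. Their number is $2k-1+m(m+1)/2=k(k+1)/2$, so they form a basis.

The coefficients $\rho_a$ and $\sigma_{ab}$ are obtained by substituting (5) into $\Delta_X$ and comparing with (6). Subtracting their terms leaves a matrix $X'\in\mathcal L$, and then $\pi_a=X'_{aa}$ and $\kappa_a=(a-k)X'_{ak}$. These formulas give the bound. □

We write $\rho_a(X)$, $\sigma_{ab}(X)=\sigma_{ba}(X)$, etc., for the coefficients in (4). The next lemma is the source of all our lower bounds on rank.

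**Lemma 3.** *If $X$ is Gramian and*

$$-\rho_a(X)>k^2\sum_{b\le m,\ b\ne a}|\sigma_{ab}(X)|,\qquad a=1,\dots,m, \tag{7}$$

*then $\dim N(X)\le2$.*

*Proof.* By (6) and (7), $\Delta_X$ is positive definite on $V$. If $\dim N(X)\ge3$, there is a nonzero $x\in V\cap N(X)$. With $\Theta=\operatorname{diag}(1,\dots,k)$, the familiar double commutator identity gives

$$\Delta_X(x)=2x^t\Theta^2Xx-2(\Theta x)^tX(\Theta x)\le0,$$

a contradiction. □

## Construction of the Covariance Matrix

Let $n\ge(2g+3)(g+2)$, $k=n-\varphi(n)$ and $m=k-2$. Then $m>2g$ and $n\ge28$. Set

$$\gamma=\frac1{4c^2},\qquad \beta=\frac{1-\gamma}{c},\qquad h=c(c-1)\beta^2-\frac\gamma2,\qquad \delta=n^{-4}.$$

We have $h\ge1-1/c-5\gamma/2$ and $1/(c-1)-1/c>4\gamma$. Also $n>2c^2$. Therefore

$$h>1-\frac1{c-1}+\gamma,\qquad \gamma>\frac1{2n}. \tag{8}$$

The construction depends on a small parameter $\varepsilon$. We write $O(\varepsilon^j)$ for a number, vector or matrix of norm at most $n^{C_1}\varepsilon^j$ for all $0<\varepsilon\le n^{-C_1}$, where $C_1$ is some absolute constant. We take $\varepsilon=n^{-C_0}$ with a sufficiently large absolute integer $C_0$. Each of the $O(\varepsilon)$ terms below is then smaller than the fixed negative power of $n$ with which it is compared.

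For $a\le m$ and a vertex $v$, let $a\oplus v$ and $a\ominus v$ be $a+v$ and $a-v$ reduced modulo $m$ into $\{1,\dots,m\}$. Since $m>2g$, the $mg$ pairs $\{a,a\oplus v\}$ are distinct. We call them *linked*, and we call the other pairs from $\{1,\dots,m\}$ *free*.

Each variable receives a vector in $R^k$ according to the following table, and is said to belong to group $a$.

| Variable | Range | Vector |
|---|---|---|
| $P_a$ | $a\le k$ | $e_a$ |
| $Q_a$ | $a<k$ | $u_a(\varepsilon)$ |
| $R_a$ | $a\le m$ | $e_a+\varepsilon^3f_a$ |
| $E_{ab}$ | free pairs $a<b$ | $e_a+\varepsilon^7e_b$ |
| $(a,v)$ | $a\le m,\ v\le g$ | $u_a(\chi(v)\varepsilon^2)-\varepsilon^7(\delta e_{a\oplus v}+\beta e_{a\ominus v})$ |

The table has $k(k+1)/2$ variables. We bring the number up to $n$ with *spare* variables, which have vector $e_k$ and belong to group $k$. Let $U$ be the $n\times k$ matrix with these vectors as rows.

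Let $Y=Y_1+\varepsilon^7Y_2$, where $Y_1$ and $Y_2$ are symmetric of order $n$ and have only the following nonzero entries:

- If $v$ and $v'$ are adjacent, the entry of $Y_1$ between $(a,v)$ and $(a,v')$ is $2\varepsilon^2/(\chi(v)-\chi(v'))^2$.
- The entry of $Y_2$ between $(a,v)$ and $(a\oplus v,v)$ is $1$.

Finally put

$$B=I+\varepsilon\delta\sum_{a<k}Q_a-\varepsilon^6h\sum_{a\le m}R_a+\varepsilon^7\delta\Big(\sum_{\text{free}}E_{ab}-\beta\sum_{\text{linked}}E_{ab}\Big), \tag{9}$$

$$\Sigma=I-\mu\,(UB^{-1}U^t+Y),\qquad \mu=\delta/4. \tag{10}$$

The matrix $\Sigma$ is rational and computable in time polynomial in $n$. We shall study all matrices $S=\Sigma-\mu H$, where $H$ is symmetric and $\|H\|\le\varepsilon^8$.

For such an $H$ and for $z\in[0,2]^n$, define

$$\Phi(z)=U^tGU,\qquad G=Z\,[I-(Y+H)Z]^{-1}.$$

When $z>0$ we have $G=(Z^{-1}-Y-H)^{-1}$. We call the coordinates of $z$ *masses* and denote them by $z(P_a)$, $z(Q_a)$, $z(R_a)$, $z(E_{ab})$ and $z_{av}$. Let $z_a=(z_{a1},\dots,z_{ag})^t$, and let $T_a$ be the total mass of group $a$.

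**Lemma 4.** *Uniformly in $z$ and $H$, the coefficients of $\Phi=\Phi(z)$ satisfy*

$$\begin{aligned}
\pi_a(\Phi)&=T_a+O(\varepsilon),\\
\varepsilon^{-1}\kappa_a(\Phi)&=z(Q_a)+O(\varepsilon),\\
\varepsilon^{-6}\rho_a(\Phi)&=z(R_a)-z_a^tAz_a+O(\varepsilon),\\
\varepsilon^{-7}\sigma_{ab}(\Phi)&=\psi_{ab}(z)+O(\varepsilon).
\end{aligned} \tag{11}$$

*Here $\psi_{ab}=z(E_{ab})$ for a free pair, and $\psi_{ab}=(z_{av}-\beta)(z_{bv}-\delta)-\beta\delta$ for a linked pair with $b=a\oplus v$.*

*Proof.* Since $G=Z+O(\varepsilon^2)$, the table gives

$$\Phi=\sum_aT_aP_a+\varepsilon\sum_{a<k}z(Q_a)Q_a+O(\varepsilon^2). \tag{12}$$

With Lemma 2 this proves the first two lines.

Write $U=U_1+\varepsilon^7W$, where $\varepsilon^7W$ consists of the terms displayed with the factor $\varepsilon^7$ in the table. Let $U_0$ have row $e_a^t$ for each variable of group $a$, so that $U_1=U_0+O(\varepsilon)$. Put $G_1=Z(I-Y_1Z)^{-1}$. The Neumann series gives

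$$G_1=Z+ZY_1Z+O(\varepsilon^4),\qquad G=G_1+\varepsilon^7ZY_2Z+O(\varepsilon^8).$$

Consequently

$$\Phi=U_1^tG_1U_1+\varepsilon^7\big(U_0^tZW+W^tZU_0+U_0^tZY_2ZU_0\big)+O(\varepsilon^8). \tag{13}$$

The matrix in parentheses is a combination of the $E_{ab}$. A free pair has coefficient $z(E_{ab})$, and a linked pair with $b=a\oplus v$ has coefficient $z_{av}z_{bv}-\delta z_{av}-\beta z_{bv}$. In both cases this is $\psi_{ab}$.

Let $y_i^t$ be the rows of $U_1$. Because $G_1$ is symmetric,

$$U_1^tG_1U_1=\sum_i\Big(\sum_j(G_1)_{ij}\Big)y_iy_i^t-\frac12\sum_{i,j}(G_1)_{ij}(y_i-y_j)(y_i-y_j)^t. \tag{14}$$

By (3), all terms of the first sum lie in $\mathcal L$, except those of the variables $R_a$. These equal $z(R_a)(P_a+\varepsilon^3Q_a+\varepsilon^6R_a)$.

In the second sum only pairs $i=(a,v)$, $j=(a,v')$ with $v\neq v'$ contribute. For them

$$y_i-y_j=\varepsilon^2(\chi(v)-\chi(v'))f_a+O(\varepsilon^4),\qquad (G_1)_{ij}=z_{av}z_{av'}(Y_1)_{ij}+O(\varepsilon^4).$$

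Thus, up to an element of $\mathcal L$, the matrix (14) equals

$$\varepsilon^6\sum_{a\le m}\big(z(R_a)-z_a^tAz_a\big)R_a+O(\varepsilon^8).$$

Substitution in (13) and Lemma 2 give the last two lines of (11). □

## Minimum Rank in a Neighborhood

We can now prove the main result.

**Theorem 3.** *There is an absolute integer $C$ with the following property. Given $\Gamma$ and any $n\ge(2g+3)(g+2)$, one can compute in time polynomial in $n$ a rational covariance matrix $\Sigma$ of order $n$ such that every symmetric $S$ with $\|S-\Sigma\|\le n^{-C}$ has its eigenvalues in $[\frac12,2]$ and satisfies:*

*(a) If $\Gamma$ has a $c$-clique, then $S-D$ is Gramian of rank $\varphi(n)$ for some diagonal $D$ with $d>0$.*

*(b) If $\Gamma$ has no $c$-clique, then every Gramian matrix $S-D$ with $D$ diagonal has rank at least $n-2$, even if negative entries are allowed in $D$.*

*Proof.* Take $\Sigma$ from (10), and take $C$ with $n^{-C}\le\mu\varepsilon^8$. Then $S=\Sigma-\mu H$ with $\|H\|\le\varepsilon^8$. We have $B=I+O(\varepsilon)$, and the rows of $U$ have length $1+O(\varepsilon)$. Hence $\|S-I\|\le2n\mu<\frac12$. For diagonal $D$ put $\Lambda=(I-D)/\mu$, so that

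$$S-D=\mu\big[(\Lambda-Y-H)-UB^{-1}U^t\big]. \tag{15}$$

*Part (b).* Suppose that $S-D$ is Gramian. The diagonal of (15) shows that every $\Lambda_{ii}\ge1+O(\varepsilon)\ge\frac12$. Thus $Z=\Lambda^{-1}$ has $z\in(0,2]^n$, and $\Lambda-Y-H$ is positive definite. By Lemma 1, the matrix

$$X=B-\Phi(z)$$

is Gramian, and $\dim N(X)=\dim N(S-D)$.

Since $X_{aa}\ge0$, equation (12) gives $T_a\le1+O(\varepsilon)$. By Theorem 2,

$$z_a^tAz_a\le1-\frac1{c-1}+O(\varepsilon).$$

Now (8), (9) and (11) yield, for every $a\le m$,

$$-\varepsilon^{-6}\rho_a(X)=h+z(R_a)-z_a^tAz_a+O(\varepsilon)\ge\gamma/2,$$

whereas $\sigma_{ab}(X)=O(\varepsilon^7)$. Condition (7) holds, and so $\dim N(S-D)\le2$.

*Part (a).* We shall solve $\Phi(z)=B$ exactly. Let $\Psi_\varepsilon(z)$ be the vector of left sides of (11), and let $\Psi(z)$ be the vector of right sides without the error terms. By (9), the equation to be solved is $\Psi_\varepsilon(z)=\psi^*$. Here $\psi^*$ has the entries $1$, $\delta$ and $-h$ for the first three lines of (11), the entry $\delta$ for a free pair, and the entry $-\beta\delta$ for a linked pair.

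Fix a $c$-clique. We first construct a continuous solution $z(\xi)$ of

$$\Psi(z)=\psi^*+\xi \tag{16}$$

on the cube of vectors $\xi$ whose entries are at most $\delta^2$ in absolute value.

The linked pairs give, for each vertex $v$, a separate system

$$(z_{av}-\beta)(z_{bv}-\delta)=\xi_{ab},\qquad a\le m,\quad b=a\oplus v.$$

We write it in one of the two forms

$$z_{av}=\beta+\frac{\xi_{ab}}{z_{bv}-\delta}\qquad\text{or}\qquad z_{bv}=\delta+\frac{\xi_{ab}}{z_{av}-\beta}.$$

For $v$ in the clique we use the first form, on the cube where all $|z_{av}-\beta|\le\delta/2$. For the other $v$ we use the second, on the cube where all $|z_{av}-\delta|\le\delta/2$. The denominators are at least $\beta-3\delta/2\ge1/n$ in absolute value. Since $n\delta^2\le\delta/2$ and $n^2\delta^2\le\frac12$, each system defines a contraction of its cube into itself in the maximum norm. Its fixed point depends continuously on $\xi$.

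Give every spare variable the mass $\delta$. The remaining equations of (16) determine first $z(Q_a)$ and $z(E_{ab})$, then $z(R_a)$, and finally $z(P_a)$. The masses $z(Q_a)$ and $z(E_{ab})$ lie in $[\delta/2,2\delta]$.

Let $z^0\in R^g$ equal $\beta$ on the clique and zero elsewhere. Its coordinates sum to $1-\gamma$, and $(z^0)^tAz^0=h+\gamma/2$. The $\ell_1$ distance from $z_a$ to $z^0$ is at most $2g\delta$, and both vectors have $\ell_1$ norm at most one. It follows that

$$|z(R_a)-\gamma/2|\le5g\delta,\qquad \gamma/2-8n\delta\le z(P_a)\le 1+\delta^2 .$$

By (8), all masses lie in $[\delta/2,2]$. This completes the construction of $z(\xi)$.

The map $\xi\mapsto\Psi(z(\xi))-\Psi_\varepsilon(z(\xi))$ is continuous. By Lemma 4 its values are $O(\varepsilon)$, so it maps the cube of vectors $\xi$ into itself. Brouwer's theorem provides a fixed point. At that point (16) gives $\Psi_\varepsilon(z)=\psi^*$, that is, $\Phi(z)=B$.

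Put $D=I-\mu Z^{-1}$. Then all $d_i\ge\frac12$. By (15) and Lemma 1, $S-D$ is Gramian of rank $n-k=\varphi(n)$. □

**Remark 1.** Both ranks are best possible. By Theorem 1, no ball has minimum rank below $\varphi(n)$ throughout. By the same theorem, replacing $n-2$ by $n-1$ in (b) would imply $\mathrm P=\mathrm{NP}$.

The radius must also decrease as a power of $n$. If the eigenvalues of $\Sigma$ lie in $[\frac12,2]$, the squared entries of $\Sigma^{-1}$ sum to at most $4n$. In some principal $3\times3$ block, the squared off-diagonal entries therefore sum to at most $24/(n-1)$. For large $n$, replacing them by zeros gives the inverse of a covariance matrix $S$ within a constant times $n^{-1/2}$ of $\Sigma$. Take $d_i=1/(S^{-1})_{ii}$ in that block and $d_i=0$ elsewhere. Lemma 1 then gives $\operatorname{mr}(S)\le n-3$.

We turn to sampling. Let $S$ be the sample covariance matrix of $\nu\ge n$ independent observations from a nonsingular normal population with known mean zero. By Theorem 1, the question "is $\operatorname{mr}(S)\le r$?" almost surely has a negative answer when $r<\varphi(n)$. When $r\ge n-2$ it is answered by the signs of $S^{-1}$. The next result covers all other $r$. As usual, BPP is the class of problems solvable in randomized polynomial time.

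**Corollary 1.** *Let $\varphi(n)\le r(n)\le n-3$ for all large $n$. Suppose that a randomized algorithm receives the observations to polynomially many digits and runs in time polynomial in $n$ and $\nu$. Suppose that, for every population covariance matrix with eigenvalues in $[\frac12,2]$, it decides whether $\operatorname{mr}(S)\le r(n)$ correctly with probability at least $2/3$, over the sample and its own random choices. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* Given $\Gamma$, take the matrix $\Sigma$ of Theorem 3 as the population matrix. The expected squared Frobenius norm of $S-\Sigma$ is

$$\big[\operatorname{tr}\Sigma^2+(\operatorname{tr}\Sigma)^2\big]/\nu\le8n^2/\nu .$$

For $\nu=800n^{2C+2}$, Markov's inequality gives $\|S-\Sigma\|\le n^{-C}$ with probability at least $0.99$. In that event $\operatorname{mr}(S)\le r(n)$ if and only if $\Gamma$ has a $c$-clique. The rounded observations can be simulated in polynomial time within total variation distance $0.01$. The algorithm then decides the clique problem with probability above $0.64$, and repetition reduces the error. □

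The same argument applies to any other efficiently simulated perturbation that stays in the ball with probability $0.99$. The theorem also limits approximate fitting, whatever method is used.

**Corollary 2.** *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds, for every $\Sigma$ arising in case (a), a rational $n\times(n-3)$ matrix $F$ and a rational diagonal $D$ with $\|\Sigma-FF^t-D\|\le n^{-C}$.*

*Proof.* The inequality can be checked in polynomial time. In case (b) it has no solution, as one sees by taking $S=FF^t+D$. □

For unperturbed matrices the Ledermann bound is no longer an obstacle, and the gap can be made wider.

**Theorem 4.** *For every fixed $0<\eta<1$, it is NP-hard to distinguish rational covariance matrices with $\operatorname{mr}(\Sigma)\le n-n^{1-\eta}$ from those with $\operatorname{mr}(\Sigma)\ge n-2$.*

*Proof.* Take any $k\ge3$, and keep $m=k-2$, $\gamma$, $\beta$ and $h$. Let $\iota_1,\dots,\iota_c$ be the unit vectors of $R^c$. Let $J_a$ be the $k\times c$ matrix with columns $u_a(j\varepsilon^2)$, $j=1,\dots,c$.

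For $a\le m$, group $a$ now consists of the variables $(a,v)$, with vectors $J_a\iota_{\chi(v)}$, and of $c(c+1)/2$ *slack* variables. The latter have vectors $J_ay$, where $y=\iota_j$ or $y=\iota_j+\varepsilon^7\iota_l$ with $j<l$. The last two groups have one variable each, with vectors $e_{k-1}$ and $e_k$. The number of variables is

$$n=m\,[g+c(c+1)/2]+2\le2g^2k.$$

Take $Y=Y_1$ and $H=0$. Identity (14) and the calculation following it give

$$\Phi=\sum_aT_aP_a+O(\varepsilon),\qquad \rho_a(\Phi)=-\varepsilon^6z_a^tAz_a+O(\varepsilon^7),\qquad \sigma_{ab}(\Phi)=O(\varepsilon^7). \tag{17}$$

To define $B$, form $\Phi$ with the same $k$ and $\varepsilon$ for the complete graph with one vertex of each color. Let $B$ be its value when each vertex variable has mass $\beta$, each slack variable has mass $2\gamma/[c(c+1)]$, and the last two variables have mass $1$. By (17),

$$B=I+O(\varepsilon),\qquad \rho_a(B)\le-\varepsilon^6h,\qquad \sigma_{ab}(B)=O(\varepsilon^7).$$

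Define $\Sigma$ by (10), now with $\mu=\varepsilon^8/2$. If $\Gamma$ has no $c$-clique, the proof of Theorem 3(b), with (17) in place of (11) and (12), gives $\operatorname{mr}(\Sigma)\ge n-2$.

A $c$-clique has one vertex of each color. If one exists, use the masses that define $B$, with mass zero for the vertices outside the clique. Then $\Phi=B$ exactly. Raising the zero masses to $\varepsilon^8$ changes the contribution of group $a$ by $J_aFJ_a^t$, where $F=O(\varepsilon^8)$ is symmetric of order $c$. The slack matrices $yy^t$ form a basis of the symmetric matrices of order $c$, and the coordinates of $F$ in this basis are $O(\varepsilon)$. The slack masses enter $\Phi$ linearly, so changing them by $O(\varepsilon)$ restores $\Phi=B$.

All masses now lie in $[\varepsilon^8,2]$. Hence $D=I-\mu Z^{-1}$ is positive definite, and Lemma 1 gives $\operatorname{mr}(\Sigma)\le n-k$. The choice $k=(2g^2)^{\lceil1/\eta\rceil}$ makes $n\le k^{1+\eta}$, and so $k\ge n^{1-\eta}$. □

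## Choice of Weights in CMTFA

We shall use two results of Della Riccia and Shapiro [1982, Theorems 3 and 4]. If $w$ has no zero entries, the CMTFA solution is unique. A feasible $d^*$ is that solution if and only if

$$w^2+\alpha=\sum_jx_j^2 \tag{18}$$

for some vectors $x_j\in N(\Sigma-D^*)$ and some $\alpha\ge0$ with $\alpha_id_i^*=0$ for all $i$. This suggests solving MRFA by a suitable choice of weights. For the matrices of Theorem 3 such weights exist, but even much poorer ones are hard to find.

**Theorem 5.** *(i) For every $\Sigma$ arising in case (a) of Theorem 3, there is a weight vector without zero entries whose CMTFA solution satisfies $\operatorname{rank}(\Sigma-D^*)=\varphi(n)$.*

*(ii) Suppose that a polynomial-time rule assigns nonzero rational weights to every rational covariance matrix. Suppose that, for every $\Sigma$ arising in case (a), the resulting matrix $\Sigma-D^*$ has rank at most $n-3$, or merely has three eigenvalues not exceeding $n^{-C}/2$. Then $\mathrm P=\mathrm{NP}$.*

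*Proof.* (i) Take the solution $D$ constructed in Theorem 3(a) for $H=0$. Since $U^tGU=B$, equation (15) shows that the columns $x_1,\dots,x_k$ of $GU$ lie in $N(\Sigma-D)$. No row of $GU=ZU+O(\varepsilon^2)$ vanishes, because all masses are at least $\delta/2$. Thus $w^2=\sum x_j^2$ has no zero entries, and (18) holds with $\alpha=0$.

(ii) For every feasible $d$ we have $(D^*-D)x_j=(\Sigma-D)x_j$ and $\|\Sigma-D\|\le2$. Therefore (18) gives

$$\sum_iw_i^2(d_i^*-d_i)^2\le\sum_j\|(\Sigma-D)x_j\|^2\le2\sum_jx_j^t(\Sigma-D)x_j\le2\sum_iw_i^2(d_i^*-d_i). \tag{19}$$

The feasible set is convex, contains $[0,\frac12]^n$, and is contained in $[0,2]^n$. For any integer $p\ge 1$, the ellipsoid method finds a feasible rational $d$ whose objective value is within $2^{-p}$ of the optimum, in time polynomial in $p$ and the length of the data [Grötschel, Lovász & Schrijver, 1988]. By (19), we can thus compute in polynomial time a feasible $D$ with $\|D-D^*\|\le n^{-C}/2$.

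Now test, by computing the inertia of $\Sigma-D-n^{-C}I$, whether $\Sigma-D$ has three eigenvalues not exceeding $n^{-C}$. In case (a) it has, by the assumption on the rule. In case (b) it has not. Otherwise, subtracting the three corresponding spectral terms from $\Sigma$ would give a matrix $S$ in the ball with $S-D$ Gramian of rank at most $n-3$. The test therefore decides whether $\Gamma$ has a $c$-clique. □

## Conclusion

Two classical facts apply to the minimum rank of a sample covariance matrix: it is almost surely at least the Ledermann bound, and it equals $n-1$ exactly under Reiersøl's condition. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time procedure valid for all normal populations can decide any threshold between these two. Unless $\mathrm P=\mathrm{NP}$, efficiently weighted trace minimization cannot guarantee a reduction of the rank by three, even where a reduction by about $\sqrt{2n}$ is available throughout a neighborhood.

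These are worst-case statements about the population matrix, and the sample sizes involved are large powers of $n$. They do not conflict with the success of trace minimization for incoherent or random factor spaces. We have not optimized the exponent $C$, and the largest radius at which the problem remains hard is left open.
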